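# The Price of Average-Case Optimality in Discrete Online Bin Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In discrete bin covering, items with sizes in $\{1,\ldots,B-1\}$ must be grouped so that as many groups as possible have total size at least $B$. An online algorithm for this problem can be asymptotically optimal for every item-size distribution. We ask how much worst-case performance this costs. We show that (1) for every $B\ge2$, the best asymptotic worst-case ratio of such an algorithm is exactly $1/2+1/B$, (2) with no average-case requirement, the best ratio is $1/2+1/(4\ln B-4\ln\ln B+O(1))$, whereas earlier guarantees exceeded $1/2$ by only $O(1/B)$, and (3) for all sufficiently large $B$, the ratio in (2) is exactly
$$\rho=\min_{1\le k\le B/2}\frac{H_k+1}{2H_k+1-2k/B},$$
where $H_k$ is the $k$th harmonic number. We also find the exact best worst-case ratio compatible with expected ratio $x$ whenever $\rho\le x\le 1-C/B$, where $C$ is a very large absolute constant. Our algorithms are deterministic, and the upper bounds also hold for randomized algorithms.

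## 1 Introduction

An instance of *discrete bin covering* consists of a bin size $B\ge2$ and a list $L$ of $n$ items with sizes $s_1,\ldots,s_n\in\{1,\ldots,B-1\}$. The *level* of a bin is the total size of its contents, and the bin is *covered* if its level is at least $B$. The goal is to cover as many bins as possible. An online algorithm knows $B$, but must place each item irrevocably without knowing what, if anything, comes next.

Write $A(L)$ for the number of bins covered by algorithm $A$ (in expectation, if $A$ is randomized) and $OPT(L)$ for the maximum possible. Let $L_n(F)$ be a list of $n$ independent samples from a distribution $F$ on $\{1,\ldots,B-1\}$. For fixed $B$ we use two standard measures.

Asymptotic Worst-Case Ratio:
$$R^A_\infty=\liminf_{m\to\infty}\ \min\left\{\frac{A(L)}{OPT(L)}:OPT(L)=m\right\}$$

Asymptotic Expected Ratio:
$$ER^A_\infty(F)=\liminf_{n\to\infty}E\left[\frac{A(L_n(F))}{OPT(L_n(F))}\right]$$

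Csirik, Johnson, and Kenyon [6] looked for online algorithms in this model that do well under both measures. Starting from the Sum-of-Squares rule for bin packing [7], they obtained worst-case ratio $1/2-\epsilon$ together with $O(\sqrt n)$ expected waste on *perfect-packing* distributions, those for which the optimal expected waste is sublinear. They also gave a randomized algorithm with $ER^A_\infty(F)=1$ for all $F$, but with no worst-case guarantee.

Their worst-case target was $1/2$, because for real item sizes Next Fit achieves this ratio [1] and no online algorithm does better [8]. The impossibility proof, however, needs arbitrarily small items, which the discrete model does not have. So it is not clear from [6] what, if anything, a good average-case algorithm gives up.

Little is known even about the worst case alone. Next Fit guarantees $B/(2B-2)$. Packing each size separately, in the manner of the dual Harmonic algorithm (see [4]), guarantees $1/2+1/B$. The best upper bound we know of is $1/2+1/H_{B-1}$ for $B\ge5$, due to Berg and Kamali [2]. The margins over $1/2$ in these bounds are exponentially far apart. We know of no earlier work on the trade-off between the two measures.

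Let $R(B)$ be the supremum of $R^A_\infty$ over all online algorithms, randomized or not. Let $R(B,x)$ be the supremum over those with $ER^A_\infty(F)\ge x$ for every $F$. Our first result settles the case $x=1$.

**Theorem 1.1.** *For every $B\ge2$, $R(B,1)=1/2+1/B$. This ratio is attained by a deterministic $O(nB)$-time algorithm $SSR$ such that, for all $F$ and $n$,*
$$E[OPT(L_n(F))-SSR(L_n(F))]\le3\sqrt{nB}+2B.$$

Perfect-packing distributions have optimal expected waste $O(\sqrt n)$ [5, 6], so this one algorithm has all the online guarantees proved in [6]. It is a bin covering counterpart of the primal-dual bin packing algorithms of Gupta and Radovanović [10], and its analysis is of the drift-plus-penalty type [12].

One can do much better in the worst case by giving up average-case optimality. For $c\in\{0,3\}$ define
$$\varphi_c(x)=\frac12+\min_k\frac{(1-x)/2+kx/B}{H_k+c},\qquad \rho_c=\min_k\frac{H_k+c+1}{2H_k+2c+1-2k/B}.$$
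Here $H_k=\sum_{t=1}^k1/t$, and $k$ ranges over the integers $0\le k\le B/2$, with $k=0$ omitted when $c=0$. The function $\varphi_c$ is nonincreasing, and $\rho_c$ is its unique fixed point.

**Theorem 1.2.** *For every $B\ge2$ and every $x\in[\rho_3,1]$,*
$$\rho_3\le R(B)\le\rho_0\qquad\text{and}\qquad\varphi_3(x)\le R(B,x)\le\varphi_0(x).$$
*Consequently, as $B\to\infty$ with $x\in(1/2,1)$ fixed,*
$$R(B)=\frac12+\frac1{4\ln B-4\ln\ln B+O(1)},\qquad R(B,x)=\frac12+\frac{1-x}{2\ln B-2\ln\ln B+O(1)}.$$

Thus average-case optimality shrinks the attainable margin over $1/2$ from order $1/\log B$ to $1/B$. For $B=100$, the theorem narrows the known range for $R(B)$ from $[0.51,0.694]$ to $[0.547,0.589]$.

The algorithm sets aside some small items in case large ones arrive. This device is familiar from Refined Harmonic bin packing [11]. Boyar, Favrholdt, Kamali, and Larsen [3] use it for bin covering, with an oracle that says how high to fill the reserved bins. We have no oracle and must prepare for all levels at once. The key idea is to spread the *large* items over the levels in the same proportions as the small ones. Supply and demand then balance at each level separately, and the arrival order ceases to matter.

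A more careful algorithm meets the upper bound exactly.

**Theorem 1.3.** *There is an absolute constant $C$ such that $R(B,x)=\varphi_0(x)$ whenever $\rho_0\le x\le1-C/B$. In particular, for all $B\ge4C$,*
$$R(B)=\min_{1\le k\le B/2}\frac{H_k+1}{2H_k+1-2k/B}.$$
*These ratios are attained by deterministic algorithms.*

We have not optimized $C$, and the value our proof gives is astronomically large. For bin sizes of practical magnitude, Theorem 1.2 is the one that applies. Section 2 proves all the upper bounds, and Sections 3–5 present the three algorithms.

## 2 An Upper Bound for All Online Algorithms

We use the lists of Csirik and Totik [8] and sum over them as in [2, 3]. The new ingredient is to account for the bins that an average-case guarantee forces the algorithm to cover early. Let $F_1$ be the distribution concentrated on size 1.

**Theorem 2.1.** *If an online algorithm $A$ has $ER^A_\infty(F_1)\ge x$, then $R^A_\infty\le\varphi_0(x)$.*

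**Proof.** Let $r=R^A_\infty$ and present $n$ items of size 1. Let $f$ be the expected number of covered bins, and $m_t$ the expected number of uncovered bins of level at least $t$. Then
$$f\ge xn/B-o(n),\qquad Bf+\sum_{t\ge1}m_t\le n.$$
For an integer $1\le t\le B/2$, continue with $\lfloor n/t\rfloor$ items of size $B-t$. The optimum is now at least $\lfloor n/t\rfloor$. A bin of level below $t$ needs at least two of the new items, so $A$ covers at most $f+m_t/2+n/(2t)$ bins in expectation. Hence
$$(r-1/2)\,n/t\le f+m_t/2+o(n).$$
Summing over $t=1,\ldots,k$, where $k\le B/2$, gives
$$(r-1/2)\,nH_k\le\frac n2-\left(\frac B2-k\right)f+o(n)\le n\left(\frac{1-x}2+\frac{kx}B\right)+o(n).\qquad■$$

Every algorithm has $ER^A_\infty(F_1)\ge r$. Thus $r\le\varphi_0(r)$, which gives $R(B)\le\rho_0$. Taking $x=k=1$ gives $R(B,1)\le1/2+1/B$. Since $F_1$ is a perfect-packing distribution, this last bound already applies to algorithms that are required to have sublinear waste only on such distributions.

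## 3 The Most Robust Average-Case Optimal Algorithm

Our later algorithms are easiest to describe if an item can be shared among several uses, so we work with fractional packings from the start.

A *fractional packing* has a real number $n_h\ge0$ of bins at each level $1\le h<B$, a real number $f$ of covered bins, and unlimited empty bins. A *move* of amount $v$ with an item of size $s$ transfers $v$ bins from some level $h<B$ to level $h+s$. A *fractional algorithm* answers each item with moves of total amount at most 1 and discards the rest of the item. For example, making $v$ bins that hold $j$ copies of the item uses a fraction $jv$ of it.

**Lemma 3.1.** *Every deterministic fractional online algorithm can be simulated by an ordinary deterministic online algorithm that covers at most $B^3$ fewer bins.*

**Proof.** An item has $B+1$ options: it goes to one of the levels $0,\ldots,B-1$, or it is discarded into a junk bin. For each size and option, let the *lag* be the total amount assigned by the fractional algorithm minus the number of items assigned by the simulation. When an item arrives, first update the fractional algorithm, and then choose an option of largest lag for the item's size.

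The lags for that size sum to 1 before the choice, so the chosen lag is positive. After every item, therefore, the lags for each size exceed $-1$ and sum to 0. Any subset of them sums to at most $B$.

It follows that the number of simulated moves out of level $h\ge1$ never exceeds the number into it by more than $(B-1)(B+1)$. Begin with $B^2$ dummy bins at each level $1\le h<B$. These are really empty, but we treat them as having that level. Every chosen move is then possible. At least $f-B(B-1)$ bins are nominally covered, and at most $B^2(B-1)$ of these are dummies. ■

### 3.1 The algorithm

*Sum-of-Squares with Reward* ($SSR$) receives an amount $z_i\in[0,1]$ of the $i$th item. When it is run alone, $z_i=1$ and its packing is an ordinary one. Write $a^+=\max(a,0)$, let $M_i=\lceil\sqrt{i/B}\,\rceil$, and before item $i$ assign values to the levels by
$$V(h)=\begin{cases}0,&h=0,\\ 1-(n_h-1)^+/M_i,&1\le h<B,\\ 1,&h\ge B.\end{cases}$$
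The amount $z_i$ is placed at a level $h\in\{0,\ldots,B-1\}$ that maximizes $V(h+s_i)-V(h)$. Bins may be overfilled. Each item takes $O(B)$ time.

### 3.2 The analysis

Define the *price* of size $s$ at step $i$ to be
$$y_i(s)=\min\Big\{1,\ \max_{0\le h<B}\big(V(h+s)-V(h)\big)\Big\}.$$
It depends only on the first $i-1$ items. As a bin is filled from empty to covered, the increments of $V$ sum to 1. Applying this to $\lceil B/s\rceil$ items of size $s$ gives
$$y_i(s)\ \ge\ w(s):=\frac1{\lceil B/s\rceil}\ \ge\ \frac s{B+s-1}.\tag{3.1}$$
In particular, prices are positive. The same telescoping sum now shows that every set of items that covers a bin has total price at least 1. Also, since $V\le1$, the chosen level has $V(h)<1$. Thus $h=0$ or $n_h>1$, and the move is legal.

**Lemma 3.2.** *For every list and all amounts $z_i$, $SSR$ covers at least $\sum_i z_iy_i(s_i)-3\sqrt{nB}-2B$ bins.*

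**Proof.** Consider the potential
$$\Phi=f+\sum_{h=1}^{B-1}\left(n_h-\frac{((n_h-1)^+)^2}{2M_i}\right),$$
which starts at 0 and does not decrease when $M_i$ grows. Its derivative in $n_h$ is $V(h)$, which is $(1/M_i)$-Lipschitz in $n_h$. A move changes at most two of the $n_h$, each by at most 1. So step $i$ raises $\Phi$ by at least $z_iy_i(s_i)-1/M_i$. Finally, $\sum_i1/M_i\le2\sqrt{nB}$, and at the end $\Phi\le f+(B-1)(1+M_n/2)$. ■

Any $B$ items cover a bin, so $OPT(L)\ge\lfloor n/B\rfloor$. For fixed $B$, the error terms in Lemmas 3.1 and 3.2 are therefore $o(OPT(L))$.

**Lemma 3.3.** *On $L_n(F)$ we have $E[\sum_iy_i(s_i)]\ge E[OPT]$, provided the amounts $z_i$ are chosen online. If an algorithm $A$ covers at least $x\sum_iy_i(s_i)-o(n)$ bins on every list, then $ER^A_\infty(F)\ge x$ for every $F$.*

**Proof.** Condition on the first $i-1$ items, which fixes $y_i$. Under $y_i$, the total price of any list is at least its optimum. Applying this to an independent copy of $L_n(F)$ shows that the conditional expectation of $y_i(s_i)$ is at least $E[OPT]/n$. Summing over $i$ proves the first statement.

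Changing one item changes $OPT$ by at most 1, so $OPT$ has variance at most $n$ by the Efron–Stein inequality [9]. Since $0\le A/OPT\le1$,
$$xE[OPT]-o(n)\le E[A]\le E[A/OPT]\,E[OPT]+\sqrt n.$$
Now divide by $E[OPT]\ge\lfloor n/B\rfloor$. ■

**Proof of Theorem 1.1.** The average-case statements follow from Lemmas 3.2 and 3.3, and the upper bound from Section 2. By (3.1), it remains to show that $\sum w(s)\ge1/2+1/B$ in every covered bin.

An item of size at least $B/2$ has $w(s)=1/2$, and its bin contains another item, which has $w(s)\ge1/B$. If instead all sizes in the bin are at most $(B-1)/2$, then (3.1) gives $\sum w(s)\ge2B/(3B-3)$. This is at least $1/2+1/B$ because $B^2-3B+6>0$. ■

## 4 Algorithms that are Nearly Optimal for All Bin Sizes

The proof of Theorem 2.1 tells us what to do with items of size 1. Suppose we want ratio $1/2+\delta$, and a fraction $x$ of these items is used to cover bins. Then for each such item we must keep $2(\delta/t-x/B)^+$ bins of level at least $t$. We extend this prescription to all sizes.

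### 4.1 The algorithm

The parameters are $x\in[1/2,1]$ and $\delta\in[0,x-1/2]$. Put
$$\mu=x/B,\qquad K=\lfloor\delta/\mu\rfloor,\qquad N(t)=2(\delta/t-\mu)^+,\qquad\sigma_\ell=N(\ell)-N(\ell+1).$$
Then $K\le B/2$, all $\sigma_\ell$ are nonnegative, $N(t)=0$ for $t>K$, and
$$U:=\sum_{t\ge1}N(t)=\sum_{\ell\ge1}\ell\sigma_\ell=2(\delta H_K-K\mu)=2\max_{0\le k\le B/2}(\delta H_k-k\mu).\tag{4.1}$$

Assume also that $\delta\le1/12$. An item of size $s$ is *tiny* if $s\le4\delta B$, *large* if $s\ge B/2$, and *medium* otherwise. The *gap* of a large item is $d=B-s$.

A *kit* is a bin holding copies of one tiny item. A *request of rank $\ell$* is a portion of a large item whose gap is at most $\ell$. Matching such a request with an equal amount of kits of level at least $\ell$ covers that amount of bins. Unmatched kits and requests wait in bins of their own.

Every match we make involves a kit or request created from the current item. We carry it out by placing the current item directly in the partner's bin, discarding any copies that are not needed. Thus bins are never merged.

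The algorithm *Hedging with Pools* ($HP$) keeps separate pools numbered $1,\ldots,K$, together with a separate $SSR$ packing. It treats each item as follows.

1. **Tiny items.** An item of size $s$ supplies each pool $\ell$ with $\min(s,\ell)\sigma_\ell$ kits of $\lceil\ell/s\rceil$ copies each.

2. **Large items.** An item of gap $d$ sends a request of rank $\ell$ and amount $d\sigma_\ell$ to each pool $\ell\ge d$. These amounts total $dN(d)=2(\delta-d\mu)^+\le2\delta$.

3. **Matching.** Within each pool, match as many kits and requests as possible.

4. **The remainder.** Pass the unused fraction $z_i$ of the item to $SSR$. For a medium item, $z_i=1$.

Lemma 3.1 turns this into an ordinary algorithm. The number of arithmetic operations per item is polynomial in $B$, here and in Section 5.

### 4.2 The analysis

Fix an optimal packing. Call a covered bin in it *ordinary* if it contains exactly one large item and no medium item. The large items in ordinary bins are also called *ordinary*, and all other large items are *stray*. Assign weights as follows.

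| Item | Weight |
|---|---|
| tiny, of size $s$ | $s\mu$ |
| medium, of size $s$ | $w(s)$ |
| ordinary, of gap $d$ | $1/2+(\delta-d\mu)^+$ |
| stray | $1/2-2\delta$ |

**Lemma 4.1.** *The total weight is at least $(1/2+\delta)OPT(L)$.*

**Proof.** The weights are nonnegative, so it suffices to check each covered bin.

- A bin with two or more large items has weight at least $1-4\delta\ge1/2+\delta$.
- A medium item has $w(s)\ge4\delta/(1+4\delta)\ge3\delta$. So a bin with a large and a medium item has weight at least $1/2+\delta$.
- In an ordinary bin, the tiny items have total size at least $d$. Its weight is at least $1/2+(\delta-d\mu)^++d\mu\ge1/2+\delta$.
- In a bin with no large item, every item has weight at least $(1/2+\delta)s/B$. For tiny items this holds because $x\ge1/2+\delta$, and for medium items because $w(s)\ge2s/(3B)$. ■

**Lemma 4.2.** *The amount of requests left waiting in pool $\ell$ is at most the amount sent to it by stray items.*

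**Proof.** The amount left waiting is the positive part of total requests minus total kits. In an ordinary bin whose large item has gap $d\le\ell$, the tiny sizes sum to at least $d$, and hence $\sum\min(s,\ell)\ge d$. So these tiny items supply pool $\ell$ with at least as much as their large item requests. ■

We need two more facts about tiny items. The first follows from (3.1):
$$z\ge x+(s-1)\mu\quad\Longrightarrow\quad z\,w(s)\ge s\mu.\tag{4.2}$$
For the second, note that $\min(s,\ell)\lceil\ell/s\rceil$ equals $\ell$ when $\ell\le s$, and is at most $\ell+s-1$ otherwise. Since $N(t)\le2\delta/t$, for every integer $j\ge0$ the fraction of the item used by the pools above $j$ satisfies
$$\sum_{\ell>j}\min(s,\ell)\lceil\ell/s\rceil\sigma_\ell\ \le\ \sum_{\ell>j}\ell\sigma_\ell+\frac{2\delta s}{\max(s,j)}.\tag{4.3}$$

**Proof of Theorem 1.2.** Let $x\in[\rho_3,1]$ and $\delta=\varphi_3(x)-1/2\le x-1/2$. By (4.1) and the definition of $\varphi_3$,
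$$U+6\delta\le1-x.$$
In particular, $\delta\le1/12$.

By (4.3) with $j=0$, a tiny item uses at most $U+2\delta$ in Step 1. Since $(s-1)\mu\le4\delta$, it has $z_i\ge x+(s-1)\mu$. A large item has $z_i\ge1-2\delta\ge x$. So the algorithm is well defined and $z_i\ge x$ always. Lemmas 3.1–3.3 give $ER^{HP}_\infty(F)\ge x$ for all $F$.

For the worst case, Lemma 3.2 lets us credit each item with $z_iw(s_i)$ bins covered by $SSR$, up to a total error of $o(OPT)$. Medium items thereby receive their weight, and tiny items receive at least theirs by (4.2).

Credit each large item also with its requests, for a total of
$$\tfrac12(1-dN(d))+dN(d)=\tfrac12+(\delta-d\mu)^+.$$
We must subtract the requests left waiting. By Lemma 4.2, it is enough to charge each stray item $dN(d)$, which leaves it at least $1/2-\delta$. Every item keeps at least its weight, so Lemma 4.1 gives $R^{HP}_\infty\ge\varphi_3(x)$. Taking $x=\rho_3$ gives $R(B)\ge\rho_3$. The upper bounds were proved in Section 2.

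For the asymptotic formulas, let $\Lambda=\ln B-\ln\ln B$ and $a=2x/(1-x)\ge2$, with $x$ bounded away from 1. We claim that
$$\frac{1-x}{2(\varphi_c(x)-1/2)}=\max_k\frac{H_k+c}{1+ak/B}=\Lambda+O(1).$$
The choice $k=\lfloor B/\ln B\rfloor$ gives the lower estimate. For the upper estimate, the inequality $\ln u\le u$ gives
$$H_k+c\le\Lambda+4+(k\ln B)/B\le(\Lambda+4)(1+ak/B).$$
This proves the formula for $R(B,x)$. For $R(B)$, substitute $x=\rho_c$, which is at most $3/4$ when $B\ge6$. ■

## 5 Algorithms that are Optimal for Large Bin Sizes

To meet Theorem 2.1 we need $U=1-x$. Items of size 1 then have nothing to spare, and the other tiny items must somehow pay for the rounding losses in (4.2) and (4.3).

They can do so by economizing in the low pools. In $HP$, an item of size $s$ gives single-copy kits to every pool $\ell\le s$, although it helps only one large item in the optimal packing. A smaller shared supply would suffice.

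Sharing, however, makes the arrival order matter again. A request may take a high kit just before a low one arrives, and the high kit may be needed later. We deal with this by treating each use of the shared supply as a loan that later tiny items repay. To cover the cost of repayment, we make each loan slightly larger than necessary, since the additional matches yield a profit.

### 5.1 The algorithm

Let $K_0$ be the least integer with $H_{K_0}\ge501$, and set
$$C=2K_0H_{K_0},\qquad T=100,\qquad\lambda=1.02.$$
Suppose $\rho_0\le x\le1-C/B$. Let $\delta=\varphi_0(x)-1/2\le x-1/2$, and keep the notation of Section 4. By (4.1),
$$U=1-x\qquad\text{and}\qquad2\delta(H_K-1)\le U\le2(K+1)H_K/B.$$
As $U\ge C/B$, we have $K\ge K_0$. It follows that
$$U\ge1000\delta,\qquad\delta\le1/2000,\qquad\delta B\ge T,\qquad\mu\le\delta/T.\tag{5.1}$$

Define
$$\nu(t)=\sum_{\ell=t}^T\sigma_\ell=2\delta\left(\frac1t-\frac1{T+1}\right)^+,\qquad g_s(t)=\min(s,t)\,\nu(t).$$
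Both $\nu(t)$ and $t\nu(t)$ are nonincreasing. Hence $g_s$ is nonincreasing, and $g_s(t)\le2\delta$.

The algorithm *Hedging with a Reserve* ($HR$) operates the pools $\ell>T$ exactly as $HP$ does. In place of the other pools it keeps *stocks* $1,\ldots,T$ of kits, a single *reserve* of kits and requests, and a number called the *debt*, initially 0. After an item has contributed to the pools $\ell>T$, it is treated as follows.

1. **Items of size 1.** For each $\ell\le T$, add $\sigma_\ell$ kits of level $\ell$ to stock $\ell$.

2. **Other tiny items.** Let $c_j=\lambda g_s(js+1)$, where $s$ is the size. For each $j\ge0$, add to the reserve $c_j-c_{j+1}$ kits of $j+1$ copies each.

3. **Repayment.** Every tiny item, including those of size 1, adds to the reserve a further $r=\min(\text{debt},2\lambda\delta)$ kits of $\lceil T/s\rceil$ copies each. The debt falls by $r$.

4. **Large items.** For each $\ell$ with $d\le\ell\le T$, an item of gap $d$ tries to match an amount $d\sigma_\ell$ with kits from stock $\ell$. If the stock falls short by $v$, the item uses all that is there and sends a request of rank $\ell$ and amount $\lambda v$ to the reserve. The debt rises by $\lambda v$.

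5. **Matching in the reserve.** While some request has a kit of level at least its rank, match as much of it as possible with kits of the *lowest* such level.

6. **The remainder.** Pass the unused fraction $z_i$ of the item to $SSR$.

For every $t\ge1$, Step 2 adds at least $\lambda g_s(t)$ kits of level at least $t$. Indeed, if $js<t\le(j+1)s$, the amount added is $c_j\ge\lambda g_s(t)$.

### 5.2 The analysis

We first show that the reserve saves enough to pay for the rounding.

**Lemma 5.1.** *Let $u(s)$ be the fraction of a tiny item of size $s$ used in the pools and in Steps 1 and 2. Then $u(s)+(s-1)\mu\le1-x$.*

**Proof.** We have $u(1)=\sum_\ell\ell\sigma_\ell=1-x$. So let $s\ge2$ and $m=\min(s,T)$. Put
$$U'=\sum_{\ell\le T}\ell\sigma_\ell=\sum_t\nu(t)=2\delta(H_{101}-1)<10\delta.$$
Step 2 uses
$$\sum_{j\ge0}c_j=\lambda\Big(\nu(1)+\sum_{j\ge1}s\,\nu(js+1)\Big).$$
By monotonicity, $s\,\nu(js+1)$ is at most the sum of $\nu(t)$ over the block $(j-1)s+2\le t\le js+1$. For the first block, the difference is
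$$\sum_{t=2}^{s+1}\big(\nu(t)-\nu(s+1)\big)=2\delta\kappa(m),\qquad\text{where }\ \kappa(m)=H_{m+1}-1-\frac m{m+1}.$$
Hence Step 2 uses at most $\lambda(U'-2\delta\kappa(m))\le U'-2\delta(\kappa(m)-0.1)$.

By (4.3), the pools use at most $U-U'+2\delta m/T$. Moreover $(s-1)\mu\le4\delta m/T$. For $s\ge T$ this follows from $s\le4\delta B$, and for $s<T$ from (5.1). Adding the three bounds,
$$u(s)+(s-1)\mu\le U-2\delta\big(\kappa(m)-0.1-0.03m\big).$$
The increments $\kappa(m+1)-\kappa(m)=m/((m+1)(m+2))$ are nonincreasing, so the last bracket is concave in $m$. It is positive at both ends of the range $2\le m\le100$, since $\kappa(2)=1/6>0.16$ and $\kappa(100)>3.2>3.1$. ■

Step 3 uses at most $2\lambda\delta T=204\delta<x$ of a tiny item, and a large item uses at most $2\lambda\delta$ in all. Thus $z_i\ge0$ and the algorithm is well defined. The next lemma extends Lemma 4.2 to the reserve.

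**Lemma 5.2.** *The amount of requests left waiting in the reserve is at most $\lambda\sum d\,\nu(d)$, where the sum runs over the stray items and $d$ denotes the gap.*

**Proof.** Let $\tau\ge0$ be the last index such that the debt is 0 after $\tau$ items have been processed. Call the first $\tau$ items *early* and the others *late*. The debt is positive after every late item, so every late tiny item repays exactly $2\lambda\delta$. Let $Y$ be the total of these repayments. For $1\le t\le T$, let

- $P(t)$ be the sum of $\lambda g_s(t)$ over the early tiny items of size $s\ge2$;
- $Q(t)$ be the amount of requests of rank at least $t$ that late items send to the reserve.

The lemma follows from two claims.

**Claim 5.2.1.** *The amount left waiting is at most $\max_t\,(Q(t)-P(t)-Y)^+$.*

**Proof of Claim.** At any moment, let $S(t)$ be the amount of unmatched kits of level at least $t$ in the reserve. Let $q(t)$ be the amount of unmatched requests of rank at least $t$ there.

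Consider the quantity $S(t)-q(1)+\text{debt}$. New requests and repayments leave it unchanged, a match cannot decrease it, and Step 2 increases it by at least $\lambda g_s(t)$. After item $\tau$, therefore, $S(t)-q(t)\ge P(t)$.

From then on, consider
$$D(t)=q(t)+(\text{requests of rank}\ge t\text{ still to enter the reserve})-S(t)-(\text{repayments still to come}).$$
Initially $D(t)\le Q(t)-P(t)-Y$. New requests and repayments leave $D(t)$ unchanged, and Step 2 can only decrease it.

Now suppose Step 5 matches an amount $v$ of rank $\ell$ with kits of level $\ell'$. This raises $D(t)$ by $v$ for $\ell<t\le\ell'$, and leaves the other values unchanged. Since $\ell'$ was the lowest available level at or above $\ell$, for these $t$ we had $S(t)=S(\ell)$ before the match. We also had $q(t)\le q(\ell)-v$. Thus $D(t)\le D(\ell)-v$ before the match, and so $\max_tD(t)$ never increases.

If requests are waiting at the end, let $t$ be their least rank. Then $S(t)=0$, and the amount waiting equals $D(t)$. ■

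**Claim 5.2.2.** *For $1\le t\le T$, $\ Q(t)\le P(t)+Y+\lambda\sum_{\text{stray}}d\,\nu(d)$.*

**Proof of Claim.** Let $e$ be the number of early items of size 1, and call every other tiny item *active*. Suppose stock $\ell$ falls short for some late item. Then all $e\sigma_\ell$ of its early kits have been used. Hence the total shortfall of late items at stock $\ell$ is at most
$$\sigma_\ell\Big(\sum_{\text{large},\ d\le\ell}d\ -\ e\Big)^+.$$
In an ordinary bin whose large item has gap $d$, the tiny items satisfy $\sum\min(s,d)\ge d$. So the last expression is at most
$$\sigma_\ell\Big(\sum_{\text{stray},\ d\le\ell}d\ +\sum_{\substack{\text{ordinary bins}\\ d\le\ell}}\ \sum_{\substack{\text{active items}\\ \text{in the bin}}}\min(s,d)\Big).$$
To bound $Q(t)$, sum this over $t\le\ell\le T$ and multiply by $\lambda$. A stray item contributes at most $\lambda d\,\nu(d)$. An active item in an ordinary bin contributes
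$$\lambda\min(s,d)\,\nu(\max(t,d))\le\lambda g_s(\max(t,d))\le\lambda g_s(t).$$
The early active items thus contribute at most $P(t)$ in total. Each late one contributes at most $2\lambda\delta$, for a total of at most $Y$. This proves the claim, and with it the lemma. ■

**Proof of Theorem 1.3.** By Section 2, it suffices to analyze $HR$.

**Worst case.** We assign credits as in Section 4. Let $G$ be the sum of all the shortfalls $v$ in Step 4. For the moment, ignore the repayments and the enlargement of requests by the factor $\lambda$, and count all requests as matched. Then tiny and medium items receive at least their weights, by Lemma 5.1 and (4.2). Each large item receives $1/2+dN(d)/2$. Three corrections are needed.

1. Enlarging the requests moves an amount $(\lambda-1)G$ of large items from $SSR$, where it earns $1/2$ per unit, to requests, where it earns 1. This gains $0.01\,G$.

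2. Repayments total at most $\lambda G$. By (5.1), each unit of repayment costs $SSR$ a credit of
$$\lceil T/s\rceil\,w(s)\le(T+s)/B\le5\delta.$$
The total loss is at most $5\lambda\delta G<0.01\,G$.

3. By Lemma 4.2 for the pools $\ell>T$ and Lemma 5.2 for the reserve, the requests left waiting total at most $\lambda\sum_{\text{stray}}dN(d)$. After being charged its share, a stray item keeps at least
$$1/2-(\lambda-1/2)\,dN(d)\ge1/2-2\delta.$$

The first correction pays for the second, and after the third every item still has at least its weight. Lemmas 3.1, 3.2, and 4.1 give $R^{HR}_\infty\ge1/2+\delta=\varphi_0(x)$.

**Average case.** Let $b$ be the number of large items. By Lemma 5.1, a tiny item that repays $r$ has $z_i\ge x-Tr$, and repayments total at most $2\lambda\delta b$. By (5.1), a large item has $z_i\ge1-2\lambda\delta\ge x+997\delta$. All prices are at most 1, and those of large items are at least $1/2$. Therefore
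$$\sum_iz_iy_i(s_i)\ \ge\ x\sum_iy_i(s_i)-204\,\delta b+\tfrac{997}2\,\delta b\ \ge\ x\sum_iy_i(s_i).$$
Lemmas 3.1–3.3 give $ER^{HR}_\infty(F)\ge x$ for every $F$. Hence $R(B,x)=\varphi_0(x)$.

Finally, if $B\ge4C$, then $\rho_0\le2/(3-2/B)\le3/4\le1-C/B$. We may therefore take $x=\rho_0$, which gives $R(B)=\rho_0$. ■

The constant $C$ is large because the argument needs $(1-x)/\delta$ to exceed a fixed number, and this quotient grows only like $\ln K$. We do not know whether $R(B)=\rho_0$ for every $B$, or whether $R(B,x)=\varphi_0(x)$ throughout the remaining range $\max(\rho_0,1-C/B)<x<1$.
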